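\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat{\varepsilon}}
\newcommand{\ALG}{\mathsf{NC\text{-}SJF}}
\newcommand{\NPS}{\mathsf{NP\text{-}SRPT}}
\newcommand{\POOL}{\mathsf{SRPT}_{1,N}}

\begin{document}

\title{On Non-Preemptive Parallel Tasks in Multitask Scheduling: A Work--Span Bound for Poisson Arrivals, Uniform in the Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parallel job cannot finish faster than its critical path, and $N$ machines cannot outperform one machine of speed $N$ running Shortest Remaining Processing Time ($\POOL$). We study how closely these two bounds can be approached when each job is an arbitrary precedence graph of \emph{non-preemptive} tasks. Jobs arrive by a Poisson process at load $\rho<1$, are drawn from a known distribution, and reveal their graphs and task lengths on arrival. Suppose the job workload has mean $1$ and a bounded $q$-th moment, every task has length at least $1/\kappa$, and $3/q+1/r<1$. We give an online algorithm whose mean response time is at most
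\[
\bigl(1+C(1-\rho)^{c}\ln^{4}(2\kappa)\bigr)\,\E[F^{\POOL}]+C\,\E[D^{r}]^{1/r},
\]
where $D$ is the length of the critical path. The constants $C,c>0$ do not depend on $N$, on $\rho$, on the graphs, or on the longest task. Let $\rho\to1$ with $\ln(2\kappa)=(1-\rho)^{-o(1)}$ and $N$ arbitrary. Then the algorithm is asymptotically optimal if the second term is of lower order, and within a constant factor of optimal if $\E[D^r]^{1/r}=O(\E[D])$. Both statements hold even against preemptive schedules. On instances where our algorithm is asymptotically optimal, non-preemptive SRPT can be worse by a factor $N^{1/2-o(1)}$. The main tool is a dispatcher that caps the number of running \emph{short} tasks. On a suitably smoothed task stream it uses the full capacity of the machines and respects every precedence constraint without checking any of them.
\end{abstract}

\section{Introduction}

Jobs in data analytics and machine learning are collections of tasks. Some tasks depend on others, independent tasks can run side by side, and a started task usually has to run to its end. The user waits for the last task. Minimizing the mean response time of such jobs on $N$ machines is the \emph{Multiprocessor Multitask Scheduling} (MPMS) problem.

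Li \cite{li} analyzed a non-preemptive version of SRPT, called $\NPS$, for this problem. For a fixed number of machines and bounded tasks, its mean response time in heavy traffic matches that of the pooled system $\POOL$, in which one preemptive machine of speed $N$ runs SRPT. That analysis executes the tasks of a job one at a time. The case in which they run in parallel is left open in \cite{li}, and it also appears in the survey \cite{open}.

Parallel execution matters most when $N$ is large. A job with workload $P$ takes time at least $P$ if it is run serially, whereas the pooled system works on the time scale $P/N$. For a \emph{single} job whose critical path has length $D$, Graham \cite{graham} showed that a non-preemptive schedule of length $P/N+D$ exists. In other words, one pays the pooled cost plus the critical path. This suggests the following question.

\begin{center}
\emph{Can a heavily loaded stream of non-preemptive parallel jobs also be served\\ at the pooled cost plus a multiple of the critical path, whatever the number of machines?}
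\end{center}

\subsection{Contributions}
We give a positive answer for Poisson arrivals from a known distribution, with task graphs known on arrival, under moment conditions and a lower bound $1/\kappa$ on task lengths (Assumption~\ref{ass}).

\begin{itemize}
\item In Section~\ref{sec:det} we introduce the \emph{nested-cap dispatcher}. We prove a deterministic guarantee for task streams that are released at a nearly constant rate on every length scale. The dispatcher respects all precedence constraints between sufficiently separated tasks, and its lateness is bounded by the backlog of a single queue of speed exactly $N$ (Theorem~\ref{thm:det}).

\item In Section~\ref{sec:sto} we build the algorithm $\ALG$ (Nested-Cap Shortest Job First) and prove the bound stated in the abstract (Theorem~\ref{thm:main}). As an example, let workloads lie in $[1/2,2]$, let every job have parallelism $P/D\ge w$, and let $\kappa$ be polynomial in $1/(1-\rho)$. Then $\ALG$ is asymptotically optimal as $\rho\to1$ whenever $N(1-\rho)=o(w)$. Serial execution stays within a constant factor of the pooled system only if $N(1-\rho)=O(1)$.

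\item In Section~\ref{sec:low} we show that job-level priority, which suffices for serial jobs \cite{li}, fails for parallel ones. For each $\phi<1/2$ there are instances on which $\ALG$ is asymptotically optimal and $\NPS$ is worse by a factor $\Omega(N^{\phi})$.
\end{itemize}

\subsection{Analytical challenges and our approach}
Consider a job that alternates between a wide layer of short tasks and one short synchronization task. At each synchronization it vacates all its machines but one. If these are handed to long tasks of other jobs, they are unavailable for the next layer. If they are held for the job, capacity is wasted. Graham's argument limits the waste to a fraction $\gamma$ of the workload if the job is stretched to duration $D/\gamma$. Stability then requires $\gamma=O(1-\rho)$, so this method only yields a delay of order $D/(1-\rho)$.

We avoid this tradeoff in three steps. First, most jobs release their tasks according to a fixed plan, which is slower than the critical path by a constant factor and throttled on every length scale. The superposition of many such plans is nearly constant on every scale. Second, tasks are started in order of release, with a cap for each scale on the number of running tasks of that scale or shorter. When a cap is reached, longer tasks move ahead and use the spare machines. The key observation is that the overtaken tasks then keep their machines until they catch up, so no task gets ahead by more than a multiple of its own scale. Third, a simulated single-machine queue holds back a small fraction of the largest jobs. This moves the backlog to the jobs that would carry it under SRPT.

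\subsection{Related Work}
\paragraph{Serial jobs} Preemptive SRPT and Gittins are heavy-traffic optimal in the $\mathsf{M}/\mathsf{G}/\mathsf{N}$ queue for fixed $N$, under conditions slightly stronger than finite variance \cite{grosof,scully}. Li \cite{li} extends the SRPT result to non-preemptive tasks. These bounds exceed the pooled response time by a term of order $\ln\frac1{1-\rho}$ that does not decrease with $N$. For adversarial inputs, non-preemptive scheduling has polynomial lower bounds even with one task per job \cite{geng}.

\paragraph{Parallel jobs} The closest stochastic result is that of Berg et al.\ \cite{berg}. Their jobs are preemptible, have exponential sizes, and have a fixed parallelism limit in each class. They obtain asymptotic optimality when $N(1-\rho)\to0$ and when $N(1-\rho)=\omega(\sqrt{N\log N})$. Sun et al.\ \cite{sun} treat batches of independent non-preemptive tasks of unit size. Agrawal et al.\ \cite{agrawal} allow general precedence graphs and adversarial arrivals, but use preemption and faster machines. We know of no earlier bound for non-preemptive precedence graphs that approaches the pooled optimum uniformly in $N$.

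\paragraph{Borrowed techniques} Following a schedule for one fast machine is a standard device \cite{chekuri}, and so is serving work in the order of a virtual schedule \cite{parekh}. Smoothing by independent random shifts goes back to \cite{lmr}; here the Poisson arrival times supply the shifts. Lemmas~\ref{lem:worker} and~\ref{lem:plan} use Graham's critical-path argument, and the workers in Lemma~\ref{lem:worker} resemble federated scheduling \cite{federated}. Chen and Dong \cite{chen} showed that on one machine much of the benefit of SRPT comes from demoting a few large jobs.

\subsection{Paper organization}
Section~\ref{sec:model} gives the model and the known results that we use. Section~\ref{sec:det} analyzes the dispatcher, and Section~\ref{sec:sto} proves the main theorem. Section~\ref{sec:low} contains the lower bound for $\NPS$ and discusses the assumptions. Section~\ref{sec:con} concludes.

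\section{Model and preliminaries}\label{sec:model}

\paragraph{Jobs and machines}
There are $N$ identical machines of unit speed. A job is a finite directed acyclic graph of tasks, and task $v$ has length $p_v$. A task is \emph{ready} if it has not started and all its predecessors have completed. Once started, it occupies one machine without interruption for time $p_v$. The \emph{workload} of a job is $P=\sum_v p_v$. Its \emph{span} $D$ is the largest total length of a directed path. Its response time $F$ runs from its arrival to the completion of its last task.

\paragraph{Stochastic model}
Jobs are i.i.d.\ and arrive by a Poisson process of rate $\lambda$ to a system that is empty at time $0$. We choose the time unit so that $\E[P]=1$, and write $\rho=\lambda/N<1$ and $\eps=1-\rho$. The scheduler knows $\lambda$ and the job distribution, and it learns the graph and task lengths of a job on arrival. It may randomize and may leave machines idle. The mean response time is
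\[
\E[F]=\limsup_{t\to\infty}\frac1{\lambda t}\,\E\sum_{\mathsf J\text{ arriving in }[0,t]}F_{\mathsf J}.
\]
We write $\|X\|_r=\E[|X|^r]^{1/r}$ and $\E[X;A]=\E[X\mathbf 1_A]$.

\begin{assumption}\label{ass}
The exponents $q,r\in(1,\infty)$ satisfy $3/q+1/r<1$. We have $\|P\|_q\le B$ and $\|D\|_r<\infty$, and every task has length at least $1/\kappa$.
\end{assumption}

For instance, one can take $q=r=5$, or $q=7$ and $r=2$. If all moments of $P$ are finite, any $r>1$ is allowed. Note that $\kappa\ge1$.

A machine of speed $N$ can imitate any schedule on $N$ machines, and SRPT is optimal on it \cite{schrage}. Hence every policy $\pi$, even a preemptive one, satisfies
\begin{equation}\label{eq:lb}
\E[F^{\pi}]\ge\max\{\E[F^{\POOL}],\ \E[D]\}.
\end{equation}

\begin{fact}[\cite{cobham,phipps,miller}]\label{fact:queue}
Consider a stable $\mathsf M/\mathsf G/1$ queue with arrival rate $\lambda$, sizes $P$ and speed $\sigma$. Under non-preemptive priority with continuously distributed priorities, a job waits $\lambda\E[P^2]/(2(\sigma-y)^2)$ on average, where $y$ is the arrival rate of work of higher priority. Under SRPT, the mean waiting time of a job of size $p$ is
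\[
\frac{\lambda\E[\min(P,p)^2]}{2(\sigma-\lambda\E[P;P<p])(\sigma-\lambda\E[P;P\le p])}.
\]
\end{fact}

\begin{fact}\label{fact:prob}
The following estimates are standard.
\begin{enumerate}[label=(\alph*)]
\item Let a random walk, or a compound Poisson process with positive jumps and linear drift, start at $0$ and have mean $-g<0$ and variance $v$ per unit time. Its supremum has mean at most $v/(2g)$ (Kingman \cite{kingman}; Pollaczek--Khinchine).
\item Let $A$ be compound Poisson with nonnegative jumps and variance $v$. Then $\E e^{y(\E A-A)}\le e^{y^2v/2}$ for $y\ge0$. If the jumps are at most $\beta$, then $\mathbb P(|A-\E A|>y)\le2\exp\bigl(-y^2/(2\beta(\E A+y/3))\bigr)$ (Bernstein).
\end{enumerate}
\end{fact}

We also use two properties of marked Poisson processes \cite{last}. Shifting each point by a function of its mark preserves the law of a stationary process (the displacement theorem). Seen from a typical point, the other points have the original law (the Mecke formula).

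\section{Nested-Cap Dispatcher and Deterministic Analysis}\label{sec:det}

The dispatcher handles \emph{items}. Item $u$ is released at time $s_u>0$ and, once started, holds one machine for time $p_u$, which we call its work. Finitely many items are released in any bounded interval. Items are totally ordered by release, with ties broken in the order in which the releases are handled.

Each item has a \emph{level} in $\{1,\dots,J,\infty\}$. A finite level $j$ has a \emph{window} $\omega_j$ and a rate $\mu_j>0$, with $\omega_{j+1}\ge4\omega_j$. We put $M_j=\mu_1+\dots+\mu_j$. The \emph{cells} of level $j$ are the intervals $(n\omega_j,(n+1)\omega_j]$. An item $u$ of finite level $j$ has window $\omega_u=\omega_j$. An item of level $\infty$ may have any window $\omega_u\ge p_u$. The \emph{due time} of $u$ is $f_u=s_u+30\omega_u$.

\begin{definition}[Flat stream]\label{def:flat}
Let $m\ge J$ and $0<\delta\le1/(4J)$. A stream of items is \emph{flat} if $M_J\ge N/4$ and, for each finite level $j$,
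\begin{enumerate}[label=(\roman*)]
\item every item of level $j$ has work at most $\ell_j:=\omega_j\min\{1,\mu_j/m\}$;
\item the level-$j$ work released in each cell of level $j$ in $(0,\infty)$ is between $(1-\delta)\mu_j\omega_j$ and $(1+\delta)\mu_j\omega_j$.
\end{enumerate}
Items of level $\infty$ are unrestricted.
\end{definition}

In a flat stream, the level-$j$ work released in any subinterval of $[0,\infty)$ of length $y$ lies between
\begin{equation}\label{eq:flat}
(1-\delta)\mu_j(y-2\omega_j)\quad\text{and}\quad(1+\delta)\mu_j(y+2\omega_j).
\end{equation}
In particular, every open subinterval of length $3\omega_j$ contains a release of level $j$. Define
\[
k_j=4\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^{J-j}\in[4,8],\qquad K_j=J+\sum_{i\le j}\lfloor k_i\mu_i\rfloor .
\]

\begin{definition}[Nested-cap dispatcher]
For $j\le J$, \emph{prefix} $j$ consists of the levels $1,\dots,j$. It is \emph{full} if $K_j$ items of these levels are running. A waiting item is \emph{admissible} if its level lies in no full prefix. Releases and completions are handled one at a time. After each of them, as long as some machine is free and some waiting item is admissible, the earliest admissible item is started.
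\end{definition}

An event triggers at most one start. After a release, only the new item can start. After a completion, a start either takes the only free machine or refills the largest prefix that was full before. We always observe the system after the dispatcher has reacted.

We have $k_jM_j\le K_j\le J+8M_j$. Since $m\ge J$, this gives
\begin{equation}\label{eq:res}
K_j\ell_j\le9M_j\omega_j,\qquad\sum_{i\le j}K_i\ell_i\le12M_j\omega_j .
\end{equation}
The second expression bounds the remaining work of the running items of prefix $j$.

Let $j^*$ be the least $j$ with $M_j\ge N/4$, and let $\omega^*=\omega_{j^*}$. Then $K_{j^*}\ge N$, so items of level $j^*$ are admissible whenever a machine is free. Let $V(s,t)$ be the total work of the items $u$ for which $[s_u,f_u]$ meets $[s,t]$.

\begin{theorem}\label{thm:det}
On a flat stream, the nested-cap dispatcher has the following properties.
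\begin{enumerate}[label=(\alph*)]
\item If $u$ and $v$ have finite levels and $s_v\ge s_u+40(\omega_u+\omega_v)$, then $u$ completes before $v$ starts.
\item For $t\ge0$ and $t'=t+57\omega^*$, all items due by time $t$ complete by time
\[
t+114\,\omega^*+\frac1N\sup_{s\le t'}\bigl[V(s,t')-N(t'-s)\bigr].
\]
\end{enumerate}
\end{theorem}

The rate in (b) is exactly $N$. The tolerance $\delta$ therefore costs no capacity, and it can be much larger than $1-\rho$.

\subsection{A bound on overtaking}

\begin{lemma}\label{lem:sticky}
If $w$ is waiting and a later item $v$ has started, then some full prefix contains the level of $w$ but not the level of $v$. In particular, no item starts before an earlier item of the same or a higher level.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the set of waiting items earlier than $v$. After $v$ starts, this set only shrinks. We show that, while it is nonempty, some full prefix $i$ contains the levels of all its members but not the level of $v$.

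When $v$ was chosen, it was admissible and no member of $\mathcal W$ was. So the largest prefix that was then full has the property. Releases, starts, and completions of level above $i$ preserve it.

Now let an item of level at most $i$ complete. Then a machine is free, and no prefix $i'\ge i$ is full. If some member of $\mathcal W$ is admissible, the earliest admissible item belongs to $\mathcal W$, and starting it refills prefix $i$. Otherwise the level of every member of $\mathcal W$ lies in a full prefix. The largest full prefix is then smaller than $i$ and has the property.
\end{proof}

\begin{lemma}\label{lem:lead}
For every finite level $j$, the following hold at all times.
\begin{enumerate}[label=(\roman*)]
\item If an item $v$ of level $j$ has started, so has every item released before $s_v-36\omega_j$.
\item If all level-$j$ items released before $\sigma$ have started, so has every item released before $\sigma-39\omega_j$.
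\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) implies (ii): either $\sigma<3\omega_j$ and there is nothing to prove, or a level-$j$ item is released in $(\sigma-3\omega_j,\sigma)$. We prove (i) by induction on $j$. For $j=1$ it follows from Lemma~\ref{lem:sticky}.

Let $j\ge2$ and let $v$ start at time $t$. Suppose that an earlier item $w$ of level $j-1$ is still waiting. We claim that
\begin{equation}\label{eq:lead}
s_v-s_w\le13\omega_j+53\omega_{j-1}.
\end{equation}
Together with (ii) for level $j-1$, this proves (i), because $13\omega_j+92\omega_{j-1}\le36\omega_j$.

Say that there is an \emph{inversion} if some waiting item of level $j-1$ is earlier than some started item of level $j$. There is one just after $v$ starts. Let the current uninterrupted period of inversion begin at time $t_0$, with the start of a level-$j$ item $v_0$. By Lemma~\ref{lem:sticky}, prefix $j-1$ is full throughout this period.

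\emph{The lower levels advance quickly.} Just before $v_0$ started there was no inversion, and all earlier level-$j$ items had started. So all items of level $j-1$ released before $s_{v_0}-3\omega_j$ had started. By (ii) for level $j-1$, so had all items released before $s_{v_0}-3\omega_j-39\omega_{j-1}$. On the other hand, by Lemma~\ref{lem:sticky}, every item of prefix $j-1$ that starts before $v$ is earlier than $w$. During $[t_0,t]$ this prefix receives $K_{j-1}(t-t_0)$ units of service. By \eqref{eq:flat} and \eqref{eq:res},
\[
k_{j-1}M_{j-1}(t-t_0)\le12M_{j-1}\omega_{j-1}+(1+\delta)M_{j-1}\bigl(s_w-s_{v_0}+3\omega_j+41\omega_{j-1}\bigr).
\]
Therefore
\begin{equation}\label{eq:fast}
\frac{k_{j-1}}{1+\delta}(t-t_0)\le s_w-s_{v_0}+3\omega_j+53\omega_{j-1}.
\end{equation}

\emph{Level $j$ advances no faster.} While prefix $j-1$ is full, at most $K_j-K_{j-1}\le k_j\mu_j$ items of level $j$ are running. All level-$j$ items from $v_0$ to $v$ start during $[t_0,t]$, and each has work at most $\omega_j$. Thus
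\[
(1-\delta)\mu_j(s_v-s_{v_0}-2\omega_j)\le k_j\mu_j(t-t_0+\omega_j).
\]
Since $k_j/(1-\delta)=k_{j-1}/(1+\delta)\le8$, we obtain
\[
s_v-s_{v_0}\le10\omega_j+\frac{k_{j-1}}{1+\delta}(t-t_0).
\]
Substituting \eqref{eq:fast} gives \eqref{eq:lead}.
\end{proof}

\subsection{Performance analysis of the dispatcher}

\begin{lemma}\label{lem:finish}
Suppose that all items released before $\sigma$ have started and that $u$ is unfinished. Then $\sigma\le f_u$ if $u$ has finite level, and $\sigma\le f_u+18\omega^*$ otherwise.
\end{lemma}

\begin{proof}
We may assume $\sigma>s_u$. Then $u$ is running, and it started at most $p_u$ time units ago.

Let $u$ have finite level $i$. The items of prefix $i$ released in $(s_u,\sigma)$ have all started, and by Lemma~\ref{lem:sticky} they started after $u$. Hence
\[
\tfrac34M_i(\sigma-s_u-2\omega_i)\le K_ip_u+12M_i\omega_i\le21M_i\omega_i,
\]
which gives $\sigma\le s_u+30\omega_i$. If $u$ has level $\infty$, the same argument for prefix $j^*$ gives
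\[
\tfrac34M_{j^*}(\sigma-s_u-2\omega^*)\le Np_u+12M_{j^*}\omega^*.
\]
As $N\le4M_{j^*}$, it follows that $\sigma\le s_u+6p_u+18\omega^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
(a) If $u$ were unfinished when $v$ starts, Lemmas~\ref{lem:lead} and~\ref{lem:finish} would give $s_v-36\omega_v\le s_u+30\omega_u$. This contradicts the hypothesis.

(b) By the same two lemmas, if all level-$j^*$ items released before $\sigma$ have started, then
\begin{equation}\label{eq:front}
f_u\ge\sigma-57\omega^*\quad\text{for every unfinished item }u.
\end{equation}
Items of level $j^*$ are admissible whenever a machine is free. So \eqref{eq:front} applies with $\sigma=s_v$ for any started item $v$. If a machine is free, it also applies with $\sigma$ equal to the current time.

Let $\Gamma$ be the last completion time of an item due by $t$. By \eqref{eq:front}, no item released after $t'$ starts before $\Gamma$. Let $s_0$ be the supremum of the times in $[0,\Gamma)$ at which a machine is free, and let $s=s_0-57\omega^*$. By \eqref{eq:front} again, $s\le t$, and every item served after $s_0$ has due time at least $s$. All machines are occupied during $(s_0,\Gamma)$, so $N(\Gamma-s_0)\le V(s,t')$. Since $s_0=t+114\omega^*-(t'-s)$, the bound follows.
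\end{proof}

\section{Asymptotic Optimality of $\ALG$ with Poisson Arrival}\label{sec:sto}

We now state the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are constants $C,c>0$, depending only on $q$, $r$ and $B$, such that for every $N\ge1$ and $\rho<1$ the online non-preemptive algorithm $\ALG$ satisfies
\[
\E[F^{\ALG}]\le\bigl(1+C(1-\rho)^c\ln^4(2\kappa)\bigr)\,\E[F^{\POOL}]+C\|D\|_r .
\]
\end{theorem}

Combining this with \eqref{eq:lb} gives the following corollary. Here $\E[F^{\pi^*}]$ is the infimum over all policies, with or without preemption.

\begin{corollary}\label{cor}
Consider a sequence of systems satisfying Assumption~\ref{ass} with fixed $q,r,B$, in which $\rho\to1$ and $\ln(2\kappa)=(1-\rho)^{-o(1)}$. The number of machines and the job distribution may otherwise vary arbitrarily.
\begin{enumerate}[label=(\roman*)]
\item If $\|D\|_r=o(\E[F^{\POOL}])$, then $\E[F^{\ALG}]/\E[F^{\pi^*}]\to1$.
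\item If $\|D\|_r=O(\E[D])$, then $\E[F^{\ALG}]$ and $\E[F^{\pi^*}]$ are both $\Theta(\E[F^{\POOL}]+\E[D])$.
\end{enumerate}
\end{corollary}

Throughout this section, implicit constants depend only on $q,r,B$. We assume that $\eps\le\eps_0$ for a sufficiently small $\eps_0(q,r,B)$, and remove this restriction at the end.

\subsection{The $\ALG$ algorithm}

\paragraph{Parameters}
Let $b=1/(q-1)$. The condition $3/q+1/r<1$ is equivalent to $b(2+q/r)<1$. We can therefore fix $\tau\in(0,1/4]$ with $(b+\tau)(2+q/r)+\tau\le1$. Set
\[
x=\eps^{-b-\tau},\quad\theta=\eps x,\quad\gamma=\eps^{\tau}/x,\quad\heps=\gamma\theta=\eps^{1+\tau},\quad d=\min\{x,\,x^{q/r}\|D\|_r\},\quad h=90d/\gamma .
\]
The choice of $\tau$ gives
\begin{equation}\label{eq:par}
\eps\le\theta\le\eps^{1/2},\qquad x\le1/\theta,\qquad x^{1-q}\le\heps,\qquad\theta x^{q/r}\le\gamma,\qquad\theta h\le90\|D\|_r .
\end{equation}

\paragraph{Job types}
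A job of workload $p$ receives the \emph{rank} $Z=\E[P;P>p]+U\,\E[P;P=p]$, where $U$ is an independent uniform variable on $(0,1)$. Larger jobs have smaller ranks, and $\E[P;Z<z]=z$ for $z\in[0,1]$. A job is
\begin{itemize}
\item an \emph{outlier} if $P>x$ or $D>d$;
\item \emph{deferred} if it is not an outlier and $Z<\theta$;
\item \emph{planned} otherwise.
\end{itemize}
Planned jobs and outliers are called \emph{prompt}. Since $D\le P$, the inequalities of Markov and H\"older give
\begin{equation}\label{eq:out}
\mathbb P(\text{outlier})=O(x^{-q}),\qquad\E[P;\text{outlier}]=O(x^{1-q})=O(\heps).
\end{equation}
If a deferred job has workload $p$, then $p\ge\E[P;P\le p]\ge1-\theta\ge1/2$. Hence $\mathbb P(\text{deferred})\le2\theta$.

\paragraph{Workers}
Outliers and deferred jobs carry little load, so we can afford to run them wastefully. To \emph{launch} a job is to release $w=\lceil\gamma P/D\rceil$ items of level $\infty$ and window $3D/\gamma$, called its \emph{workers}. A worker that has a machine repeatedly runs a ready task of its job to completion. If no task is ready, it waits and keeps the machine. Between tasks, it quits as soon as it has executed at least $P/w$ work or the job has no unstarted task.

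\begin{lemma}\label{lem:worker}
Whenever the workers are started, each lasts at most $3D/\gamma$, and together they last at most $(1+\gamma)P$. The job is complete when all of them have quit.
\end{lemma}

\begin{proof}
While some worker waits, every unfinished task whose predecessors are complete is running. The longest remaining path then shrinks at unit rate. Such times therefore total at most $D$, and at most $w-1$ workers wait at once. So one worker lasts at most $P/w+2D\le3D/\gamma$, and all of them last at most $P+(w-1)D\le(1+\gamma)P$. When all have quit, no task is running, and either work $P$ has been executed or no task is unstarted.
\end{proof}

The duration of a worker depends on the schedule. This causes no difficulty, because Theorem~\ref{thm:det} applies to the realized durations.

\paragraph{Levels}
Tasks of planned jobs have lengths in $[1/\kappa,d]$. Call the intervals $(2^{i-1},2^i]$ that meet this range \emph{scales}. Their number is $I=O(\ln(2\kappa/\eps))$. With a large absolute constant $C_0$, set
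\[
\delta=\frac1{4I},\qquad m=C_0I^2\ln\frac{2\kappa}{\eps},\qquad\zeta=\frac{\eps^2N}{I}.
\]
Let $\nu_i$ be $\zeta$ plus the rate at which planned jobs bring work in tasks of scale $i$. The window of scale $i$ is the least integer power of $4$ that is at least $2^i\max\{1,m/\nu_i\}$. Scales with the same window form one level, and its rate $\mu_j$ is the sum of their $\nu_i$.

Then $J\le I$ and $N/2\le M_J\le2N$, and tasks satisfy Definition~\ref{def:flat}(i). A task $v$ of scale $i(v)$ has
\begin{equation}\label{eq:win}
1/\kappa\le\omega_v\le8p_v(1+m/\nu_{i(v)}).
\end{equation}

\paragraph{Plans}
For a planned job we compute an offset $o_v\ge0$ for each task, by the following procedure applied to that job alone. Task $v$ becomes \emph{available} at time $\max_u\{o_u+40(\omega_u+\omega_v)\}$, where $u$ ranges over its immediate predecessors, or at time $0$ if it has none. There is one \emph{port} for each level. Whenever port $j$ is free and some level-$j$ task $v$ is available but has no offset, the port sets $o_v$ to the current time. It then stays busy for time $mp_v/\mu_j$.

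In any interval of length $\omega_j$, the offsets of one job thus account for level-$j$ work at most
\begin{equation}\label{eq:jump}
\mu_j\omega_j/m+\ell_j\le2\mu_j\omega_j/m .
\end{equation}
Define $L=\max_v(o_v+30\omega_v)$ for a planned job and $L=90D/\gamma$ for an outlier.

\paragraph{The algorithm}
$\ALG$ runs the nested-cap dispatcher on the items generated by the following rules.
\begin{enumerate}
\item A planned job arriving at time $t$ \emph{books} each task $v$ for time $t+o_v$. Suppose that in every cell it uses, the work booked so far is at most $(1+\delta)\mu_j\omega_j$, counting its own bookings and those of all earlier planned jobs. Then the job is \emph{accepted}, and its tasks are released as items at the booked times. Otherwise it is \emph{rejected} and is launched at once.
\item At the end of each cell of level $j$, \emph{filler} items of that level are released if needed, to bring the work released in the cell up to $(1-\delta)\mu_j\omega_j$. Each has work at most $\ell_j$ and simply holds a machine idle.
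\item An outlier is launched on arrival.
\item The algorithm simulates one non-preemptive machine of speed $N'=(1-2\heps)N$. There a planned job has size $\tilde P=P$, and any other job has size $\tilde P=(1+\gamma)P$. A prompt job enters the simulation $L$ time units after its arrival, and a deferred job enters on arrival. Prompt jobs have the highest priority. Deferred jobs follow in order of decreasing rank, that is, shortest first. A deferred job is launched when its simulated service begins.
\end{enumerate}

Rules 1 and 2 make the stream flat. By Theorem~\ref{thm:det}(a) and the choice of offsets, accepted jobs obey their precedence constraints. Workers obey them by construction. So the schedule is feasible, online and non-preemptive.

To avoid transients, the algorithm samples fictitious arrivals on $(-\infty,0]$ and applies the rules to them too. Items released by time $0$ are dropped, and later fictitious items hold a machine idle. By the displacement theorem, the simulation is a stationary $\mathsf M/\mathsf G/1$ priority queue. It is stable because $\E[\tilde P]=1+O(\heps)$ and $\heps=o(\eps)$.

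\subsection{Average response time bound}

We show that all delay other than the simulated waiting of deferred jobs is of order
\[
\mathcal E:=\|D\|_r+\frac1N\Bigl(xmI+\frac{\ln(1/\eps)}{\theta}\Bigr).
\]

\begin{lemma}\label{lem:plan}
We have $\E[(1+P)L;\text{prompt}]=O(\mathcal E)$ and $\omega^*=O(\mathcal E)$. Every planned job has $L\le641(d+mx/\zeta)$.
\end{lemma}

\begin{proof}
For a planned job let $H=m\sum_vp_v/\nu_{i(v)}$. This bounds the total busy time of its ports. Start from the task that defines $L$, and repeatedly step to the predecessor that determined the availability time. This traces a path. Between the availability and the offset of a task on the path, its port is busy, and these periods are disjoint. By \eqref{eq:win},
\[
L\le80\sum_{v\text{ on the path}}\omega_v+H\le640D+641H .
\]
Since $H\le mx/\zeta$, the last claim follows. The definition of $\nu_i$ gives $\lambda\E[H;\text{planned}]\le mI$. Planned jobs have $P\le x$, and $\E[(1+P)D]=O(\|D\|_r)$ by H\"older's inequality. So planned jobs contribute $O(\mathcal E)$ to the first claim.

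For outliers, H\"older's inequality, \eqref{eq:out} and \eqref{eq:par} give
\[
\E[(1+P)D;\text{outlier}]\le\|1+P\|_q\|D\|_r\,\mathbb P(\text{outlier})^{1-1/q-1/r}=O(x^{1-q+q/r})\|D\|_r=O(\gamma)\|D\|_r .
\]
Multiplying by $90/\gamma$ completes the first claim.

Finally, the levels $j\ge j^*$ have total rate at least $M_J-N/4\ge N/4$. At most $I\zeta\le N/8$ of this comes from the terms $\zeta$. Every task of these levels belongs to a job with $L\ge30\omega^*$. Thus $30\omega^*N/8\le\lambda\E[PL;\text{planned}]$, and $\omega^*=O(\mathcal E)$.
\end{proof}

Call fillers and workers of rejected jobs \emph{exceptional}. Let $V_{\rm ex}(s,t)$ be their contribution to $V(s,t)$.

\begin{lemma}\label{lem:exc}
For each $t$ there is a random variable $S(t)\ge0$ with $\E S(t)=O(N\mathcal E)$ such that
\[
V_{\rm ex}(s,t)\le\heps N(t-s)+S(t)\quad\text{for all }s\le t .
\]
If one prompt job of workload $P$ is added to the input at a fixed time, the bound holds with $S(t)+2P$, where $S(t)$ is computed without that job. The added job is rejected with probability at most $\eps^8$.
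\end{lemma}

\begin{proof}
Let $T$ be the least integer power of $4$ that is at least $700(d/\gamma+mx/\zeta)$. Then $T$ is a multiple of every $\omega_j$. It is also at least $h$, at least $30\omega_J$, and at least $L$ for every planned job. By \eqref{eq:par},
\[
\eps^2T=O(\mathcal E),\qquad T=O(mI\eps^{-3}),\qquad NT\ge x.
\]
Divide time into \emph{blocks} $(nT,(n+1)T]$.

The total work $A$ booked in a cell of level $j$ is compound Poisson. Its mean is at most $\mu_j\omega_j$, and its jumps are bounded by \eqref{eq:jump}. Call the cell \emph{bad} if $|A-\E A|>\delta\mu_j\omega_j/2$. By Fact~\ref{fact:prob}(b), this has probability at most $2e^{-\delta^2m/17}$. Call block $n$ \emph{spoiled} if one of the blocks $n-1,n,n+1$ contains a bad cell. These blocks contain at most $3I\kappa T$ cells. For $C_0$ large enough, a block is therefore spoiled with probability at most $\eps^8$.

Suppose block $n$ is not spoiled. Since $2/m\le\delta/2$, no job arriving in block $n-1$ or $n$ is rejected, even if one job is added to the input. Each cell in block $n$ then needs filler work at most $\mu_j\omega_j-\E A$. The sum over these cells is $I\zeta T=\eps^2NT$.

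In any block, filler work is at most $M_JT\le2NT$. Workers of rejected jobs contribute at most $2A_n$, where $A_n$ is the planned workload arriving in the block. So, apart from the workers of an added job, the exceptional work released in block $n$ is at most
\[
\xi_n=\eps^2NT+2(NT+A_n)\mathbf 1(\text{block $n$ is spoiled}).
\]
The compound Poisson variable $A_n$ has mean and jumps at most $NT$, so $\|A_n\|_4=O(NT)$. By Cauchy--Schwarz, $\|\xi_n\|_2=O(\eps^2NT)$.

An exceptional item counted in $V(s,t)$ is released in $[s-T,t]$. If $t$ lies in block $n$, we may therefore take
\[
S(t)=\sup_{k\ge0}\bigl[\xi_n+\xi_{n-1}+\dots+\xi_{n-k-2}-k\heps NT\bigr].
\]
The variable $\xi_n$ depends only on arrivals in blocks $n-2,\dots,n+1$. So the $\xi_n$ in each residue class modulo $4$ are i.i.d. Set aside the first three terms, and apply Fact~\ref{fact:prob}(a) to the four random walks with steps $\xi-\heps NT$. Since $\eps^2=o(\heps)$,
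\[
\E S(t)\le3\E\xi_0+\frac{2\operatorname{Var}\xi_0}{\heps NT-\E\xi_0}=O(\eps^2NT)=O(N\mathcal E).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:lag}
For each $t\ge0$ there is a random variable $\Phi(t)\ge0$ with $\E\Phi(t)=O(\mathcal E)$ such that all items due by $t$ complete by $t+\Phi(t)$. If one prompt job of workload $P$ is added to the input at a fixed time, they complete by $t+\Phi(t)+6P/N$, where $\Phi(t)$ is computed without that job.
\end{lemma}

\begin{proof}
We bound the supremum in Theorem~\ref{thm:det}(b).

\emph{Workload decomposition.} Let $X[s,t]$ be the total size $\tilde P$ of the prompt jobs that enter the simulation during $[s,t]$. This is a compound Poisson process with variance $O(N)$ per unit time. By \eqref{eq:out}, its mean rate is $\rho N(1-\theta+O(\heps))$, with a nonnegative error term. This rate lies in
\begin{equation}\label{eq:rate}
[(1-2\theta)N,\ N'-\theta N/2].
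\end{equation}
Let $Y(t)$ be the total size of the prompt jobs that have arrived by $t$ but enter the simulation later. Define
\[
W(t)=\sup_{s\le t}\bigl(X[s,t]-N'(t-s)\bigr),\qquad
R(t)=\sup_{s\le t}\bigl(Nh-X[s-h,s)-\heps N(t-s)\bigr)^+ .
\]

The items of an accepted job or an outlier are released and due between its arrival and its entry into the simulation. They contribute at most $X[s,t]+Y(t)$ to $V(s,t)$. Workers of a deferred job are due within time $h$ of its launch. They contribute at most the total size $G$ of the deferred jobs launched during $[s-h,t]$.

Consider the last time up to $t$ at which the simulated machine was idle or began a deferred job. No prompt job was present then. It follows that at time $t$, the simulated prompt work and the remainder of any deferred job in service total at most $2x+W(t)$. All other work counted in $X[s-h,t]+G$ was served during $[s-h,t]$. Hence
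\[
X[s-h,t]+G\le N'(t-s+h)+2x+W(t).
\]
Using Lemma~\ref{lem:exc} and $N=N'+2\heps N$, we obtain for all $s\le t$
\begin{equation}\label{eq:dec}
V(s,t)-N(t-s)\le2x+W(t)+Y(t)+R(t)+S(t).
\end{equation}

\emph{Bounding the components.} By \eqref{eq:rate} and Fact~\ref{fact:prob}(a), $\E W(t)=O(1/\theta)$. By Lemma~\ref{lem:plan}, $\E Y(t)=\lambda\E[\tilde PL;\text{prompt}]=O(N\mathcal E)$.

In $R(t)$, only times $s\ge t-h/\heps$ matter. Each interval $[s-h,s)$ contains an interval of length $(1-\theta)h$ that starts at a multiple of $\theta h$, and only $O(\eps^{-3})$ such intervals occur. Let $X_k$ be the input in the $k$-th of them. By \eqref{eq:rate}, $Nh-\E X_k\le3\theta Nh$. The exponential moment bound in Fact~\ref{fact:prob}(b) now gives
\[
\E R(t)\le3\theta Nh+\E\max_k(\E X_k-X_k)^+\le3\theta Nh+O\bigl(\sqrt{Nh\ln(1/\eps)}\bigr)=O\Bigl(\theta Nh+\frac{\ln(1/\eps)}{\theta}\Bigr).
\]
This is $O(N\mathcal E)$ by \eqref{eq:par}.

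\emph{Conclusion.} Let $\Phi(t)$ be $114\omega^*$ plus $1/N$ times the right side of \eqref{eq:dec}, evaluated at $t+57\omega^*$. Theorem~\ref{thm:det}(b) proves the first claim. An added prompt job raises each of $W$, $Y$ and the bound of Lemma~\ref{lem:exc} by at most $2P$, and it does not raise $R$. This proves the second.
\end{proof}

Define
\[
g(z)=\frac{\rho\,\E[P^2]}{2N(\eps+\rho z)^2},\qquad Q=\E[g(Z);Z<\theta].
\]

\begin{proposition}\label{prop:upper}
$\E[F^{\ALG}]\le(1+O(\eps^\tau))\,Q+O(\mathcal E)$.
\end{proposition}

\begin{proof}
\emph{Prompt jobs.} By the Mecke formula, a tagged prompt job arriving at time $t$ can be treated as one job added to the input. Its items are due by $t+L$, or by $t+h$ if it is rejected. Lemma~\ref{lem:lag} bounds its response time by
\[
L+h\,\mathbf 1(\text{rejected})+\Phi(t+L)+\Phi(t+h)+6P/N,
\]
where the process $\Phi$ is independent of the tagged job. By Lemmas~\ref{lem:plan}--\ref{lem:lag} and $\eps^8h\le\theta h$, prompt jobs contribute $O(\mathcal E)$ to the mean response time.

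\emph{Deferred jobs before launch.} Consider a deferred job of rank $z$. In the simulation, only outliers and jobs of rank above $z$ have priority over it. Their work arrives at rate at most
\[
\lambda\bigl(1-z+\gamma\theta+2\E[P;\text{outlier}]\bigr)=\lambda(1-z+O(\heps)).
\]
The speed $N'$ exceeds this rate by at least $N(\eps+\rho z)(1-O(\eps^\tau))$. Also $\E[\tilde P^2]\le(1+\gamma)^2\E[P^2]$ and $\gamma\le\eps^\tau$. By Fact~\ref{fact:queue}, the mean time until launch is at most $(1+O(\eps^\tau))g(z)$. The total contribution is at most $(1+O(\eps^\tau))Q$.

\emph{Deferred jobs after launch.} A job launched at time $t$ completes by $t+h+y+\Phi(t+h+y)$ for every $y\ge0$. Averaging over $y\in[0,1/(2N)]$ bounds its remaining time by
\[
h+\frac1{2N}+2N\int_{t+h}^{t+h+1/(2N)}\Phi(s)\,\mathrm ds .
\]
Deferred jobs have size at least $1/2$, so launches are at least $1/(2N)$ apart and the ranges of integration are disjoint. The last terms thus have expected sum $O(N\mathcal E)$ per unit time. Arrivals, launches and $\Phi$ are jointly stationary under shifts by $T$, so this rate is the same whether jobs are indexed by arrival or by launch. Dividing by $\lambda\ge N/2$ gives $O(\mathcal E)$ per arriving job. The first two terms contribute at most $2\theta(h+1/(2N))=O(\mathcal E)$.
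\end{proof}

\subsection{Comparison with the pooled system}

\begin{lemma}\label{lem:srpt}
$\E[F^{\POOL}]\ge(1-O(\eps^\tau))\,Q$, and $Q=\Omega(\eps^{b-1}/N)$.
\end{lemma}

\begin{proof}
Given $P=p$, the rank is uniform between $z_1=\E[P;P>p]$ and $z_2=\E[P;P\ge p]$. So the conditional mean of $(\eps+\rho Z)^{-2}$ is $(\eps+\rho z_1)^{-1}(\eps+\rho z_2)^{-1}$. By Fact~\ref{fact:queue}, the mean waiting time of a job of size $p$ under $\POOL$ is
\[
\frac{\E[\min(P,p)^2]}{\E[P^2]}\;\E[g(Z)\mid P=p].
\]
If this job can have rank below $\theta$, then $z_1\le\theta$. Cauchy--Schwarz then gives $\E[P^2;P>p]\le(\theta\,\E[P^3])^{1/2}=O(\eps^{1/4})$. Since $\E[P^2]\ge1$, the first factor is $1-O(\eps^\tau)$. This proves the first claim.

By H\"older's inequality, $\eps=\E[P;Z<\eps]\le B\,\mathbb P(Z<\eps)^{1-1/q}$. Hence $\mathbb P(Z<\eps)=\Omega(\eps^{1+b})$. On this event $Z<\theta$ and $g(Z)=\Omega(1/(N\eps^2))$, which proves the second claim.
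\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps\le\eps_0$. By \eqref{eq:par} and Lemma~\ref{lem:srpt},
\[
x\le1/\theta=\eps^{\tau}\eps^{b-1}=O(\eps^\tau NQ).
\]
Since $mI=O(\ln^4(2\kappa/\eps))$, it follows that
\[
\mathcal E\le\|D\|_r+O\bigl(\eps^\tau\ln^4(2\kappa/\eps)\bigr)Q\le\|D\|_r+O\bigl(\eps^{\tau/2}\ln^4(2\kappa)\bigr)Q .
\]
Proposition~\ref{prop:upper} and Lemma~\ref{lem:srpt} give the theorem with $c=\tau/2$.

If $\eps>\eps_0$, the algorithm adds an independent Poisson stream of fictitious jobs with the same distribution, raising the load to $1-\eps_0$. It treats them exactly like real jobs, so the bound just proved applies to the real jobs. At load $1-\eps_0$ the pooled response time is at most $1/(N\eps_0)$, the value under processor sharing. At the true load it is at least $1/N$. Enlarging $C$ completes the proof.
\end{proof}

\section{Suboptimality of $\NPS$ with Parallel Tasks}\label{sec:low}

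\subsection{A polynomial lower bound}
With parallel tasks, $\NPS$ gives each free machine to the job with the least remaining workload among those that have a ready task.

\begin{proposition}\label{prop:low}
For every $\phi\in(0,1/2)$ there is a sequence of systems with $N\to\infty$ that satisfies the hypotheses of Corollary~\ref{cor}(i) and has
\[
\E[F^{\NPS}]=\Omega(N^{\phi})\cdot\E[F^{\ALG}].
\]
\end{proposition}

\begin{proof}
Let $\eps=N^{\phi-1}$, and let all tasks have length $N^{-2}$. With probability $1-\eps$ a job is \emph{small} and consists of $N^2$ independent tasks. Otherwise it is \emph{large} and is a chain of $2N^2$ tasks. The mean workload is $1+\eps$; normalizing it to $1$ changes none of the orders below.

Workloads lie in $[1,2]$, so $\E[F^{\POOL}]=\Theta(1/(N\eps))=\Theta(N^{-\phi})$. Choose $r>1$ with $(1-\phi)/r>\phi$, and then choose $q$ large. We have $\|D\|_r\le2\eps^{1/r}+N^{-2}=o(N^{-\phi})$. So Corollary~\ref{cor}(i) applies, and $\E[F^{\ALG}]=\Theta(N^{-\phi})$. It remains to show that $\E[F^{\NPS}]=\Omega(1)$.

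Tag a large job and measure time from its arrival. Let $\sigma$ be the start time of its task number $N^2$, and let $n(t)$ count the small arrivals in $(0,t]$. When any of its first $N^2$ tasks starts, its remaining workload exceeds $1$, so no small task is waiting. In particular, the $n(\sigma)$ small jobs have received service at least $n(\sigma)-1/N$ by time $\sigma$.

The first $N^2-1$ tasks of the tagged job run in disjoint intervals of length $N^{-2}$. A small job is served in at most two of these: the one in which it arrives, and the first one that begins afterwards. Therefore
\[
n(\sigma)-\frac1N\le N\Bigl(\sigma-1+\frac{1+2n(\sigma)}{N^2}\Bigr),\qquad\text{that is,}\qquad\Bigl(1-\frac2N\Bigr)n(\sigma)\le N(\sigma-1)+\frac2N .
\]
Small jobs arrive at a rate $\lambda_s\in[(1-3\eps)N,N]$, so $(1-2/N)\lambda_s\ge(1-4\eps)N$ for large $N$. If $\sigma\le1/(8\eps)$, it follows that $\lambda_s\sigma-n(\sigma)\ge N/3$. By Kolmogorov's maximal inequality, this has probability $O(1/(N\eps))=o(1)$. A large job thus has mean response time $\Omega(1/\eps)$. Large jobs are a fraction $\eps$ of all jobs, so $\E[F^{\NPS}]=\Omega(1)$.
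\end{proof}

Every policy that executes jobs serially has mean response time at least $\E[P]$, so it loses the same factor on these instances.

\subsection{Discussions}
Theorem~\ref{thm:main} has several limits.
\begin{itemize}
\item The span enters through $\|D\|_r$ with $r>1$, and its coefficient is a large constant. When the span dominates the response time, we prove at best a constant-factor guarantee.
\item The workload needs more than three moments, whereas little more than two suffice for serial jobs with bounded tasks and fixed $N$ \cite{li}.
\item The factor $\ln^4(2\kappa)$ arises because each length scale is smoothed separately. We do not know whether the dependence on $\kappa$ can be removed.
\item The algorithm needs the job distribution in advance and the task graphs on arrival.
\end{itemize}
The theorem does cover jobs in which some tasks are preemptive, since these can be run without interruption and \eqref{eq:lb} allows preemption.

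\section{Conclusion}\label{sec:con}
We studied multitask scheduling with tasks that are both parallel and non-preemptive. For Poisson arrivals under Assumption~\ref{ass}, $\ALG$ achieves the response time of pooled SRPT, up to a relative error $O((1-\rho)^c\ln^4(2\kappa))$, plus a constant multiple of $\|D\|_r$. The bound is uniform in the number of machines and in the precedence graphs, and $\NPS$ can exceed it by a polynomial factor. Reducing the span term to $(1+o(1))\E[D]$ when that term dominates, and handling task lengths that are unknown on arrival, remain open.

\end{document}
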